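# Sharp Generalization Bounds for Macro-AUC in Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-AUC scores a multi-label predictor by averaging its AUC over the labels. Wu, Li and Yin (2023) bounded the Macro-AUC risk of kernel predictors through three surrogate losses. Their bounds decay as $n^{-1/2}$, and the one for the ordinary univariate loss is also divided by the smallest class frequency. We sharpen all three without further assumptions. For both univariate losses, and with no increase in the empirical term, a label with $m$ minority instances costs only $O(\log m/m)$, and the extra division disappears. For the pairwise loss, the cost of confidence depends on *how labels co-occur*, which class frequencies alone do not determine. These results follow from one bound that interpolates between slow and fast rates. For the hinge loss and sparse labels, we prove that no bound whose remainder depends only on the label matrix can improve it by more than a logarithm of the number of relevant labels per instance.

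## 1 Introduction

In multi-label learning (MLC), an instance may carry several labels, and most labels are typically rare. Macro-AUC gives each label the same weight, so its guarantees depend on label-wise class imbalance.

Wu et al. (2023) analyzed three kernel algorithms for this measure, based on a pairwise loss ($\mathcal A^{pa}$), the ordinary univariate loss ($\mathcal A^{u_1}$) and a reweighted univariate loss ($\mathcal A^{u_2}$). Shao and Wu (2025) obtained faster rates for kernels of finite rank or with exponentially decaying spectrum, but their rate for a general kernel remains $n^{-1/2}$. These upper bounds leave a question open:

> *What is the best Macro-AUC guarantee that the three surrogates allow, given only a norm constraint and the observed labels?*

**Table 1.** Remainder terms, up to constants, when each label has $m=n\tau$ positives ($2\le m\le n/2$), all instances have equally many relevant labels, and the loss and norm bounds are fixed. Here $t=\log(e/\delta)\le m$.

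| Algorithm | Empirical term | Wu et al. (2023) | This paper |
|---|---|---|---|
| $\mathcal A^{pa}$ | $\widehat R^{pa}$ | $\sqrt{t/m}$ | $1/\sqrt m+\sqrt{t/n}+t/m$ |
| $\mathcal A^{u_1}$ | $\widehat R^{u_1}/\tau$ | $\tau^{-1}\sqrt{t/m}$ | $(\log m+t)/m$ |
| $\mathcal A^{u_2}$ | $\widehat R^{u_2}$ | $\sqrt{t/m}$ | $(\log m+t)/m$ |

Our answer is Theorem 2. For every $\eta\in[0,1]$, it bounds the risk by $1+\eta$ times a normalized empirical risk, plus a complexity term and a deviation term. It holds for every bounded kernel and under arbitrary dependence between labels. Table 1 shows the cases $\eta=0$ and $\eta=1$.

Theorem 3 is a converse for the hinge loss. It applies to each label distribution in which positives are the minority and an instance has at most $s$ relevant labels, provided the norm budget is at least of order $\sqrt s$. The deviation term is matched up to a universal constant. The complexity term is matched up to $O(\log(es))$, and up to a universal constant when $\eta=0$.

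Technically, earlier proofs build a separate dependency graph for each label, which discards the way labels share instances. We place all labels in one offset Rademacher process and prove a concentration inequality that uses only the largest coordinates of its envelope.

## 2 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$, and $[\![\cdot]\!]$ for an indicator. The letters $c,C$ denote positive universal constants that may change between occurrences. The $\sigma_i$ are independent uniform signs. For a vector $\mathbf v$, let
$$\|\mathbf v\|_{(J)}=\max_{|I|\le J}\Big(\sum_{i\in I}v_i^2\Big)^{1/2}.$$
Throughout, $\delta\in(0,1)$ and $\eta\in[0,1]$ are fixed, and
$$t=\log(e/\delta),\qquad \theta=\eta/12,\qquad J=\lceil t/\eta^2\rceil\quad(J=\infty\text{ if }\eta=0).$$
All suprema are assumed measurable.

### 2.1 Problem Setting

The sample $S=\{(\mathbf x_i,\mathbf y_i)\}_{i=1}^n$, $n\ge2$, is drawn from a distribution $P$ on $\mathcal X\times\{-1,1\}^K$ with $\pi_k=P(y_k=1)\in(0,1)$. Its label matrix is $\mathbf Y=(y_{ik})$. For label $k$, let $S_k^\pm=\{i:y_{ik}=\pm1\}$, and let $P_k^\pm$ be the law of $\mathbf x$ given $y_k=\pm1$. Put
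$$m_k=\min\{|S_k^+|,|S_k^-|\},\qquad \tau_k=m_k/n,\qquad \tau^*=\min_k\tau_k .$$

### 2.2 Evaluation Measure and Risk

For a function $g$ of a pair of inputs, define
$$R_k(g)=\mathbb E_{P_k^+\times P_k^-}\,g,\qquad \widehat R_k(g)=\frac1{|S_k^+||S_k^-|}\sum_{p\in S_k^+,\,q\in S_k^-}g(\mathbf x_p,\mathbf x_q).$$
The Macro-AUC risk of a predictor $f=(f_1,\dots,f_K)$ counts ties as errors:
$$R_{0/1}(f)=\frac1K\sum_kR_k\big([\![f_k(\mathbf x^+)\le f_k(\mathbf x^-)]\!]\big).$$
If $m_k=0$, all empirical risks of label $k$, normalized or not, are set to zero.

## 3 Methods

### 3.1 Surrogate Losses

Let $\ell$ be a base loss, and write $u=f_k(\mathbf x^+)$ and $v=f_k(\mathbf x^-)$. The surrogates of Wu et al. (2023) are
$$L_{pa}=\ell(u-v),\qquad L_{u_1}=\frac{|S_k^+|}n\ell(u)+\frac{|S_k^-|}n\ell(-v),\qquad L_{u_2}=\ell(u)+\ell(-v).$$
For $\phi\in\{pa,u_1,u_2\}$, let $\widehat R_k^\phi(f_k)=\widehat R_k(L_\phi)$ and $\widehat R^\phi(f)=\frac1K\sum_k\widehat R_k^\phi(f_k)$. When $m_k\ge1$, $\widehat R_k^{u_1}$ is the usual average of $\ell(y_{ik}f_k(\mathbf x_i))$.

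### 3.2 Learning Algorithm

The algorithm $\mathcal A^\phi$ minimizes $\widehat R^\phi$ plus a squared-norm penalty in a Hilbert space with feature map $\Phi$. Like the earlier guarantees, ours are uniform over
$$\mathcal F=\{f:\ f_k=\langle\mathbf w_k,\Phi(\cdot)\rangle,\ \|\mathbf w_k\|\le\Lambda\ \text{for all }k\}.\tag{1}$$

## 4 Theoretical Results

Proofs are in Appendices A and B. We begin with the quantity that captures co-occurrence.

**Definition 1 (Instance influence and the deviation term).** Let $n_{ik}=|\{j:y_{jk}=y_{ik}\}|$. Define
$$a_i=\frac1K\sum_k\frac1{t+n_{ik}},\qquad b=\frac1K\sum_k\frac t{t+m_k},\qquad \mathrm{Dev}_\eta=\sqrt t\,\|\mathbf a\|_{(J)}+b .$$

An instance has large influence $a_i$ when it belongs to many small classes at once. The vector $(1/(t+n_{ik}))_i$ has squared norm at most $2/(t+m_k)$. Also $a_i\le b/t$ and $J\le 2t/\eta^2$. Hence
$$\mathrm{Dev}_\eta\le\frac3K\sum_k\sqrt{\frac t{t+m_k}},\qquad \mathrm{Dev}_\eta\le\frac{3b}\eta .\tag{2}$$
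Suppose each instance lies in the minority class of at most $s$ labels. Separating the majority classes and applying Cauchy–Schwarz gives
$$\|\mathbf a\|_2\le\frac1{\sqrt n}\Bigg(2+\sqrt{\frac sK}\sqrt{\frac1K\sum_k\frac1{\tau_k}}\Bigg).\tag{3}$$

**Assumption 1 (The common assumptions).**

1. The sample is i.i.d., and $\|\Phi(\mathbf x)\|\le r$ for all $\mathbf x$.
2. The hypothesis class is (1).
3. The base loss $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and $\rho$-Lipschitz, with $\ell(0)\ge1$.

The loss need not be bounded. Moreover, any convex $\ell\ge[\![z\le0]\!]$ that is $\rho$-Lipschitz near zero dominates $(1-\rho'z)_+$ for some $\rho'\in[0,\rho]$. Corollaries 1 and 2 remain true when the loss is increased, so they cover every loss allowed by Wu et al. (2023).

**Definition 2 (The offset complexity of the loss space).** For a class $\mathcal G$ of $[0,1]$-valued functions and points $\xi_1,\dots,\xi_m$, let
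$$\Psi(\mathcal G;\xi_1,\dots,\xi_m)=\max_{I\subseteq[m]}\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{i\in I}(\sigma_i-\theta)g(\xi_i).$$
A *matching* for label $k$ consists of $m_k$ disjoint positive–negative pairs. Given a class $\mathcal G_k$, let $\widehat{\mathfrak R}_k$ be an average of $\Psi(\mathcal G_k;\cdot)/m_k$ over matchings, with any weights that depend only on column $k$ of $\mathbf Y$. Set $\widehat{\mathfrak R}_k=0$ if $m_k=0$.

**Theorem 1 (The base theorem).** *Let $\mathcal G_1,\dots,\mathcal G_K$ be fixed classes of functions $\mathcal X^2\to[0,1]$, each containing the constants $0$ and $1$. With probability at least $1-\delta$ over an i.i.d. sample, all $g_k\in\mathcal G_k$ satisfy*
$$\frac1K\sum_kR_k(g_k)\le\frac{1+\eta}K\sum_k\widehat R_k(g_k)+C\Big(\frac1K\sum_k\widehat{\mathfrak R}_k+\mathrm{Dev}_\eta\Big).$$

*Remark.* At $\eta=0$, the average of the $\widehat{\mathfrak R}_k$ is the fractional Rademacher complexity of Wu et al. (2023). Adjoining the two constants adds at most $2/\sqrt{m_k}$ to $\widehat{\mathfrak R}_k$. By (2), Theorem 1 therefore implies their base theorem for fixed losses, up to a constant.

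Next we put the three surrogates on a common scale. Let
$$H(\tau)=\inf_{z\in\mathbb R}\{\tau\ell(z)+(1-\tau)\ell(-z)\}.$$
Convexity gives $H(\tau)\ge2\tau\ell(0)$ for $\tau\le1/2$. Define a normalizer and a slope for each surrogate:

| | $pa$ | $u_1$ | $u_2$ |
|---|---|---|---|
| $H_k$ | $\ell(0)$ | $H(\tau_k)$ | $2\ell(0)$ |
| $\beta_k$ | $\rho/\ell(0)$ | $\rho\tau_k/H(\tau_k)$ | $\rho/(2\ell(0))$ |

**Lemma 1 (The relationship between the surrogate and true losses).** *Under Assumption 1, if $m_k\ge1$, there is $\beta_k'\in[0,\beta_k]$ such that, for all scores $u,v$,*
$$[\![u\le v]\!]\le\big(1-\beta_k'(u-v)\big)_+\le L_\phi/H_k .$$

Taking $u=v$ shows that $H_k$ cannot be increased.

### 4.1 General Case

Put $D_k=\max\{1,(\beta_kr\Lambda)^2\}$ and $D=\max\{1,(\rho r\Lambda)^2\}$, so that $D_k\le D$. Define
$$F_\eta(x)=\begin{cases}\min\{1,\sqrt x\},&x\ge\eta^2,\\[2pt] \dfrac x\eta\log\dfrac{e\eta^2}x,&0<x<\eta^2,\end{cases}$$
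$$\widehat L^\phi(f)=\frac1K\sum_k\frac{\widehat R_k^\phi(f_k)}{H_k},\qquad \mathrm{Cpx}_\eta=\frac1K\sum_kF_\eta\Big(\frac{D_k}{m_k}\Big).$$
A label with $m_k=0$ contributes $1$ to the last sum. The function $F_\eta$ is nondecreasing, $F_\eta(x)/x$ is nonincreasing, and $F_\eta(x)\le\min\{1,2\sqrt x\}$.

**Theorem 2 (Learning guarantee in the general case).** *Let Assumption 1 hold and let $\phi\in\{pa,u_1,u_2\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{0/1}(f)\le(1+\eta)\widehat L^\phi(f)+C\big(\mathrm{Cpx}_\eta+\mathrm{Dev}_\eta\big).$$

The next two corollaries improve Theorems 2–4 of Wu et al. (2023). Neither increases the empirical term.

**Corollary 1 (Learning guarantee of $\mathcal A^{pa}$).** *Under Assumption 1, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{0/1}(f)\le\widehat R^{pa}(f)+\frac CK\sum_k\min\Big\{1,\sqrt{\frac D{n\tau_k}}+\frac t{n\tau_k}\Big\}+C\sqrt t\,\|\mathbf a\|_2 .$$

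**Corollary 2 (Learning guarantees of $\mathcal A^{u_1}$ and $\mathcal A^{u_2}$).** *Let*
$$\Delta=\frac1K\sum_k\min\Big\{1,\frac{D\log(e+n\tau_k/D)+t}{n\tau_k}\Big\}.$$
*Under Assumption 1, each of the following holds for all $f\in\mathcal F$ with probability at least $1-\delta$:*
$$R_{0/1}(f)\le\frac1K\sum_k\frac{\widehat R_k^{u_1}(f_k)}{\tau_k}+C\Delta,\qquad R_{0/1}(f)\le\widehat R^{u_2}(f)+C\Delta .$$

### 4.2 Lower Bound

Take the hinge loss and the linear kernel on the ball of radius $r$ in $\ell_2$. Call a function $\varepsilon(\mathbf Y)$ *valid* if, for every $P$, with probability at least $1-\delta$,
$$R_{0/1}(f)\le(1+\eta)\widehat L^\phi(f)+\varepsilon(\mathbf Y)\qquad\text{for all }f\in\mathcal F.\tag{4}$$
It may depend arbitrarily on the label matrix and on the parameters of the problem.

**Theorem 3 (Lower bound for each sparse label distribution).** *There are universal constants $c,C_0,\delta_0>0$ with the following property. Let $Q$ be any label distribution with $0<Q(y_k=1)\le1/3$ for all $k$, under which at most $s$ labels are relevant to an instance. Suppose $(r\Lambda)^2\ge C_0s$ and $\delta\le\delta_0$. For each $\phi$, each $\eta\in[0,1]$ and each valid $\varepsilon$, with probability at least $0.9$ over $\mathbf Y\sim Q^n$,*
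$$\varepsilon(\mathbf Y)\ge c\Big(\frac{\mathrm{Cpx}_\eta}{\log(es)}+\mathrm{Dev}_\eta\Big).$$
*If $\eta=0$, the factor $\log(es)$ can be removed. If $\eta=1$, the conclusion holds even when (4) is required only of predictors with zero empirical surrogate risk.*

In this setting, Corollary 1 is thus optimal up to a universal constant. For bounded $s$, so is the remainder in Corollary 2, whatever multiple of the empirical risk one allows.

### 4.3 Balanced Case

If all $\tau_k=1/2$, the two univariate losses have the same normalized risk and slope. Their common remainder is $O((D\log(e+n/D)+t)/n)$, compared with the earlier rate $n^{-1/2}$.

### 4.4 Extremely Imbalanced Case

Fix $D$ and $t$, and let $\tau_k\asymp n^{-\alpha}$. The earlier remainder for $\mathcal A^{u_1}$ has order $n^{(3\alpha-1)/2}$ and vanishes only for $\alpha<1/3$. Ours vanishes for every $\alpha<1$. More generally, $\Delta\to0$ exactly when, for every fixed $M$, the fraction of labels with $m_k\le M$ tends to zero.

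A single label with one positive makes the earlier remainder for $\mathcal A^{u_1}$ at least of order $\sqrt n$, through the factor $1/\tau^*$. It contributes $1/K$ to $\Delta$.

### 4.5 Comparison and Discussion

- **Co-occurrence versus imbalance.** In the setting of Table 1, $\tau=s/K$, so (3) gives $\mathrm{Dev}_0\le3\sqrt{t/n}+t/(n\tau)$. If instead all labels are copies of one label of frequency $\tau\ge t/n$, then $\mathrm{Dev}_0\asymp\sqrt{t/(n\tau)}$. The two datasets have identical class frequencies.

- **$\mathcal A^{u_1}$ versus the other algorithms.** The remainder for $u_1$ is never of larger order than the other two. For the logistic loss, $\beta_k\le1/\log(1/\tau_k)$, so its complexity term can even be smaller.

- **Why reweighting still helps.** The weakness of $u_1$ lies in its empirical objective. Let $\Phi=1$ on positives and $\Phi=1/2$ on negatives, with fewer than a third of the instances positive. The logistic $u_1$ objective has positive derivative at $w=0$, while the other two have negative derivative. For every positive penalty, $\mathcal A^{u_1}$ then has AUC $0$ and the others have AUC $1$.

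- **Local fractional Rademacher bounds.** With leading coefficient $1+\eta$, the confidence term of Shao and Wu (2025) has order $\frac t{\eta K}\sum_k1/m_k$. By (2), ours is never of larger order, and it stays finite at $\eta=0$. Our fast rate needs no spectral or Bernstein condition. Their results concern surrogate risks, and their complexity term can be smaller for favorable spectra, which we do not exploit.

### 4.6 Proof Sketch

*Step 1 (Appendix A).* We symmetrize all labels together and apply an offset concentration inequality. We then replace population quantities by observed ones. Working with moments avoids a union bound over labels.

*Step 2 (Appendix B).* We insert a function between the $0/1$ and hinge losses. It is the sum of a Gaussian-smoothed function and a residual with a small Lipschitz constant, and bounding these separately gives $F_\eta$. The lower bound uses four constructions that produce the same distribution of observed labels.

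## 5 Related Work

**Macro-AUC and imbalance.** Wu et al. (2023) extended the graph method of Usunier et al. (2005) to several labels, and Shao and Wu (2025) localized it. Zhang and Zhang (2024, 2025) studied macro-averaged AUC through vector contraction, with emphasis on the number of labels. For one label, Ralaivola et al. (2010) gave PAC-Bayes bounds for AUC, and Kotłowski et al. (2011) related ranking regret to univariate losses. Aghbalou et al. (2023) obtained rates in the minority sample size for balanced classification over VC-type classes. Chzhen et al. (2017) used label sparsity for losses that decompose over instances.

**Margin bounds.** For binary classification, Larsen and Schalburg (2025) proved the tight bound in terms of the fraction of margin violations, matching a lower bound of Grønlund et al. (2020). Our $F_\eta$ is the linearized form of their rate. For one label and constant $\eta$, our complexity term is essentially their result combined with Lemma 1. Lemma 5 adapts their idea of controlling a smoothing residual by contraction, together with the Gaussian PAC-Bayes argument of McAllester (2003). One of our lower-bound constructions uses under-sampled atoms, as Grønlund et al. do.

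**Offset processes.** Offset complexities and shifted symmetrization appear in Liang et al. (2015) and Zhivotovskiy and Hanneke (2018), with exponential tails in Kanade et al. (2022). The permutation argument is due to Hoeffding (1963) and was used for ranking by Clémençon et al. (2008). The function $H$ is the optimal conditional risk of Bartlett et al. (2006).

## 6 Conclusion

Under the original assumptions, both univariate surrogates admit fast Macro-AUC bounds, and the cost of confidence is governed by the most influential instances. We have not optimized the universal constants. The lower bound concerns the hinge loss and sparse labels, and whether its factor $\log(es)$ is necessary for $\eta>0$ remains open.

## References

- Aghbalou, Portier, Sabourin (2023). Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826.
- Bartlett, Jordan, McAuliffe (2006). Convexity, classification, and risk bounds. *JASA*.
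- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford.
- Chzhen, Denis, Hebiri, Salmon (2017). On the benefits of output sparsity for multi-label classification. arXiv:1703.04697.
- Clémençon, Lugosi, Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.*
- Grønlund, Kamma, Larsen (2020). Near-tight margin-based generalization bounds for support vector machines. *ICML*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Ann. Statist.*
- Kanade, Rebeschini, Vaškevičius (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
- Kotłowski, Dembczyński, Hüllermeier (2011). Bipartite ranking through minimization of univariate loss. *ICML*.
- Larsen, Schalburg (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.
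- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- McAllester (2003). Simplified PAC-Bayesian margin bounds. *COLT*.
- Ralaivola, Szafranski, Stempfel (2010). Chromatic PAC-Bayes bounds for non-IID data. *JMLR*.
- Shao, Wu (2025). Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167.
- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Usunier, Amini, Gallinari (2005). Generalization error bounds for classifiers trained with interdependent data. *NIPS*.
- Wu, Li, Yin (2023). Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*.
- Zhang, Zhang (2024). Generalization analysis for multi-label learning. *ICML*.
- Zhang, Zhang (2025). Tight and fast bounds for multi-label learning. *ICML*.
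- Zhivotovskiy, Hanneke (2018). Localization of VC classes: beyond local Rademacher complexities. *Theor. Comput. Sci.*

## Appendix A. General Techniques

### A.1 Backgrounds

Write $\|X\|_{L_t}=(\mathbb E|X|^t)^{1/t}$. By Markov's inequality,
$$|X|\le e^3\|X\|_{L_t}\quad\text{except with probability at most }\delta/20.\tag{5}$$
We use three standard results.

**(T1) Convex distance** (Talagrand, 1995). Suppose $X$ has independent coordinates, each in an interval of length $L$. For every closed convex set $\mathcal C$,
$$\mathbb P(X\in\mathcal C)\,\mathbb E\exp\big(\mathrm{dist}(X,\mathcal C)^2/(4L^2)\big)\le1.$$
Consequently, $\|G(X)-\mathbb EG(X)\|_{L_t}\le CL\sqrt t$ for every convex $1$-Lipschitz $G$.

**(T2) Self-bounding functions** (Boucheron et al., 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th one. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$ for all real $\lambda$.

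**(T3) Contraction** (from Ledoux and Talagrand, 1991, Theorem 4.12). For an $L$-Lipschitz $h$ and at most $m$ vectors $\mathbf v_i$ in the unit ball of a Hilbert space,
$$\mathbb E\sup_{\|\mathbf w\|^2\le B}\Big|\sum_i\sigma_ih(\langle\mathbf w,\mathbf v_i\rangle)\Big|\le2L\sqrt{Bm}+|h(0)|\sqrt m .$$

### A.2 Concentration of offset processes

**Lemma 2 (Offset concentration with a non-uniform envelope).** *Let $0\in\mathcal H\subseteq\prod_i[0,A_i]$, and put $T_\gamma(\mathbf u)=\sup_{h\in\mathcal H}\sum_i(u_i-\gamma)h_i$. Then*
$$\|T_{2\theta}(\sigma)\|_{L_t}\le2\,\mathbb ET_\theta(\sigma)+C\sqrt t\,\|\mathbf A\|_{(J)} .$$

*Proof.* The set $\mathcal C=\{\mathbf u:T_\theta(\mathbf u)\le2\mathbb ET_\theta(\sigma)\}$ is closed and convex. Since $T_\theta\ge0$, it contains $\sigma$ with probability at least $1/2$. Write $\sigma=\mathbf u+\mathbf v$ with $\mathbf u\in\mathcal C$ and $\|\mathbf v\|_2=d:=\mathrm{dist}(\sigma,\mathcal C)$. By (T1), $\|d\|_{L_{2t}}\le C\sqrt t$. Moreover,
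$$T_{2\theta}(\sigma)\le T_\theta(\mathbf u)+\sum_i(v_i-\theta)_+A_i .$$
If $\eta=0$, the sum is at most $d\|\mathbf A\|_2$. Otherwise, at most $d^2/\theta^2\le144d^2J/t$ indices have $v_i>\theta$. Split them into at most $1+144d^2/t$ groups of size at most $J$. By Cauchy–Schwarz, the sum is at most $(d+12d^2/\sqrt t)\|\mathbf A\|_{(J)}$. Taking $L_t$ norms finishes the proof. ∎

**Lemma 3 (Properties of the offset complexity).** *The quantity $\Psi$ is nondecreasing and subadditive under concatenation of sequences. For independent points,*
$$\|(\Psi-2\mathbb E\Psi)_+\|_{L_t}\le Ct,\qquad\|(\tfrac12\mathbb E\Psi-\Psi)_+\|_{L_t}\le Ct .$$

*Proof.* The first statement follows from the definition. Write $\Psi=\max_IG(I)$, let $I$ attain the maximum, and let $\Psi_i$ be the maximum over sets that avoid $i$. If $i\notin I$, then $\Psi_i=\Psi$. If $i\in I$, then
$$0\le\Psi-\Psi_i\le G(I)-G(I\setminus\{i\})\le1 .$$
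A sum of suprema dominates the supremum of the sum, so $\sum_{i\in I}G(I\setminus\{i\})\ge(|I|-1)G(I)$. Thus $\sum_i(\Psi-\Psi_i)\le\Psi$. By (T2) with $\lambda=\pm1$, each of the two positive parts exceeds $x>0$ with probability at most $e^{-x}$. ∎

### A.3 From expected to observed label counts

Let $\nu_k^\pm=\mathbb E|S_k^\pm|$, $\nu_k=\min\{\nu_k^+,\nu_k^-\}$ and $\mathcal K=\{k:\nu_k\ge t\}$. The population counterparts of $b$ and $\mathbf a$ are
$$\bar b_k=\frac t{t+\nu_k},\qquad \bar b=\frac1K\sum_k\bar b_k,\qquad \alpha(\mathbf y)=\frac1K\sum_{k\in\mathcal K}\frac1{\nu_k^{y_k}},\qquad\boldsymbol\alpha=(\alpha(\mathbf y_i))_{i\le n},$$
where $\nu_k^{y_k}$ means $\nu_k^\pm$ according to the sign of $y_k$. Note that $0\le\alpha\le2\bar b/t$.

Call $k$ *regular* if $k\in\mathcal K$ and $\big||S_k^+|-\nu_k^+\big|\le\nu_k/2$. For such $k$, the ratios $|S_k^\pm|/\nu_k^\pm$ and $m_k/\nu_k$ lie in $[1/2,3/2]$. Let $\mathrm{Irr}$ be the fraction of labels that are not regular.

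**Lemma 4 (Label counts).** *With probability at least $1-\delta/10$,*
$$\mathrm{Irr}\le C\bar b,\qquad\bar b\le Cb,\qquad\sqrt t\,\|\boldsymbol\alpha\|_{(J)}\le C\,\mathrm{Dev}_\eta .$$

*Proof.* Let $\zeta_k=\big||S_k^+|-\nu_k^+\big|/(t+\nu_k)$. Bernstein's inequality gives $\|\zeta_k\|_{L_{2t}}\le C\sqrt{\bar b_k}\le C$. By Minkowski's inequality and two uses of (5),
$$\frac1K\sum_k\zeta_k^2\le C\bar b,\qquad\frac1K\sum_k\bar b_k(1+\zeta_k)\le C\bar b .$$
A label outside $\mathcal K$ has $\bar b_k>1/2$, and an irregular label in $\mathcal K$ has $\zeta_k>1/4$. This proves the first claim.

Since $t+m_k\le(1+\zeta_k)(t+\nu_k)$, Cauchy–Schwarz gives
$$\bar b^2\le b\cdot\frac1K\sum_k\bar b_k(1+\zeta_k)\le Cb\bar b,$$
which is the second claim.

For regular $k$, we have $t+n_{ik}\le\frac52\nu_k^{y_{ik}}$. So the regular labels contribute at most $\frac52a_i$ to $\alpha(\mathbf y_i)$. For irregular $k\in\mathcal K$,
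$$t\sum_i(\nu_k^{y_{ik}})^{-2}\le\frac{|S_k^+|}{\nu_k^+}+\frac{|S_k^-|}{\nu_k^-}\le2+4\zeta_k\le C\zeta_k^4 .$$
The triangle inequality now gives $\sqrt t\|\boldsymbol\alpha\|_{(J)}\le\frac52\sqrt t\|\mathbf a\|_{(J)}+\frac CK\sum_k\zeta_k^2$, and the third claim follows. ∎

### A.4 Proof of Theorem 1

Labels outside $\mathcal K$ contribute at most $2\bar b$ to the left side. All sums over $k$ in this proof run over $\mathcal K$.

**Step 1: remove the random denominators.** Put $\gamma=2\theta$ and
$$\omega_k=\frac{|S_k^+||S_k^-|}{n(n-1)\pi_k(1-\pi_k)},$$
$$W_k^\pm=\sup_{g\in\mathcal G_k}\Big\{\pm\big(R_k(g)-\omega_k\widehat R_k(g)\big)-\gamma\big(R_k(g)+\omega_k\widehat R_k(g)\big)\Big\}.$$
Both suprema are nonnegative because $0\in\mathcal G_k$. With $\kappa=(1+\gamma)/(1-\gamma)$, we have
$$R_k(g)\le\kappa\omega_k\widehat R_k(g)+\frac{W_k^+}{1-\gamma},\qquad\omega_k\le\kappa+\frac{W_k^-}{1-\gamma},$$
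where the second inequality uses $1\in\mathcal G_k$. Since $\widehat R_k(g)\le1$, $\kappa^2\le1+\eta$ and $\kappa/(1-\gamma)\le2$,
$$R_k(g)-(1+\eta)\widehat R_k(g)\le2(W_k^++W_k^-).\tag{6}$$
Let $W^\pm=\frac1K\sum_kW_k^\pm$.

**Step 2: symmetrize all labels together.** Let $n'=\lfloor n/2\rfloor$, and let $\xi_i$ be the ordered pair of examples $2i-1$ and $2i$. Let $\iota_k(\xi)$ indicate that the first example of $\xi$ is positive and the second is negative for label $k$. Put $\lambda_k=n'\pi_k(1-\pi_k)\in[\nu_k/6,\nu_k/2]$. For $g=(g_k)_k$, set
$$h_g=\frac1K\sum_k\frac{\iota_kg_k}{\lambda_k}.$$
The sum $\sum_{i\le n'}h_g(\xi_i)$ has expectation $\frac1K\sum_kR_k(g_k)$. Its average over all permutations of the sample is $\frac1K\sum_k\omega_k\widehat R_k(g_k)$. With an independent copy $(\xi_i')$, Jensen's inequality gives
$$\|W^\pm\|_{L_t}\le\Big\|\sup_g\sum_i\Big\{\pm\big(h_g(\xi_i')-h_g(\xi_i)\big)-\gamma\big(h_g(\xi_i')+h_g(\xi_i)\big)\Big\}\Big\|_{L_t}.$$
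Exchanging $\xi_i$ and $\xi_i'$ at random and splitting the supremum yields
$$\|W^\pm\|_{L_t}\le2\Big\|\sup_g\sum_i(\sigma_i-2\theta)h_g(\xi_i)\Big\|_{L_t}.$$

**Step 3: apply Lemma 2 given the sample.** Since $1/\lambda_k\le3(1/\nu_k^++1/\nu_k^-)$, an envelope is $A_i=3(\alpha(\mathbf y_{2i-1})+\alpha(\mathbf y_{2i}))$. It satisfies $\|\mathbf A\|_{(J)}\le6\|\boldsymbol\alpha\|_{(J)}$. Let $\Gamma=\sqrt t\,\mathbb E\|\boldsymbol\alpha\|_{(J)}$. The norm $\|\cdot\|_{(J)}$ is convex and $1$-Lipschitz, so (T1) gives
$$\big\|\sqrt t\,\|\boldsymbol\alpha\|_{(J)}-\Gamma\big\|_{L_t}\le C\bar b.\tag{7}$$
The term $\mathbb E_\sigma T_\theta$ in Lemma 2 is at most $\frac1K\sum_k\Psi_k'/\lambda_k$, where $\Psi_k'=\Psi(\iota_k\mathcal G_k;\xi_1,\dots,\xi_{n'})$.

Let $\mu_k$ be the expectation of $\Psi(\mathcal G_k;\cdot)$ on $\lceil\nu_k/2\rceil$ independent pairs from $P_k^+\times P_k^-$. Given the indicators $(\iota_k(\xi_i))_i$, the pairs with indicator one are independent with this law. Their expected number is $\lambda_k\le\lceil\nu_k/2\rceil$. Monotonicity and subadditivity therefore give $\mathbb E\Psi_k'\le2\mu_k$, and Lemma 3 gives $\|\Psi_k'\|_{L_t}\le C(\mu_k+t)$. Hence
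$$\|W^\pm\|_{L_t}\le C\Big(\frac1K\sum_k\frac{\mu_k}{\nu_k}+\Gamma+\bar b\Big).\tag{8}$$

**Step 4: pass to observed quantities.** Let
$$X_k=[\![k\text{ regular}]\!]\,\big(\tfrac12\mu_k-m_k\widehat{\mathfrak R}_k\big)_+ .$$
Condition on column $k$ of $\mathbf Y$ alone. If $k$ is regular, each matching consists of $m_k\ge\lceil\nu_k/2\rceil$ independent pairs from $P_k^+\times P_k^-$. Lemma 3 and convexity give $\|X_k\|_{L_t}\le Ct$. Thus
$$\Big\|\frac1K\sum_k\frac{X_k}{\nu_k}\Big\|_{L_t}\le C\bar b.\tag{9}$$
For regular $k$, we have $\mu_k/\nu_k\le3\widehat{\mathfrak R}_k+2X_k/\nu_k$. For the other $k\in\mathcal K$, we have $\mu_k/\nu_k\le1$.

Apply (5) to (7), to both cases of (8), and to (9), and intersect with the event of Lemma 4. The total failure probability is below $\delta$. On the intersection, (6) gives the theorem. We record that $\mathrm{Irr}\le Cb$ on the same event. ∎

## Appendix B. Macro-AUC Maximization in MLC

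### B.1 Proof of Lemma 1

For the pairwise loss, put $\varphi=\ell$. For a univariate loss $p\ell(u)+q\ell(-v)$, put
$$\varphi(z)=\inf_{u-v=z}\{p\ell(u)+q\ell(-v)\}.$$
This function is nonnegative, convex and nonincreasing. It is $\rho\min\{p,q\}$-Lipschitz, because a change in $z$ can be assigned to either score.

In all three cases, $\varphi(0)=H_k$ and the Lipschitz constant is at most $\beta_kH_k$. A subgradient at zero therefore equals $-\beta_k'H_k$ for some $\beta_k'\in[0,\beta_k]$. It follows that $L_\phi\ge\varphi(u-v)\ge H_k(1-\beta_k'(u-v))_+$. ∎

### B.2 The offset complexity of the kernel-based hypothesis space

**Lemma 5 (An intermediate loss).** *For real $m,B\ge1$, there is $\tilde\ell:\mathbb R\to[0,2]$ with $[\![z\le0]\!]\le\tilde\ell(z)\le(1-z)_+$ and the following property. On any sequence of at most $m$ vectors in the unit ball of a Hilbert space, the class*
$$\mathcal G=\{\mathbf v\mapsto\tfrac12\tilde\ell(\langle\mathbf w,\mathbf v\rangle):\|\mathbf w\|^2\le B\}\cup\{0,1\}$$
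*satisfies $\Psi\le CmF_\eta(B/m)$.*

*Proof.* Fix an index set $I$, and let
$$X=\sup_{\|\mathbf w\|^2\le B}\sum_{i\in I}(\sigma_i-\theta)\tilde\ell(\langle\mathbf w,\mathbf v_i\rangle).$$
Since $\tilde\ell(0)=1$ and $\mathbf w=0$ is allowed, the supremum over $\mathcal G$ is at most $X_+$.

Put $A=\eta^2m/B$. If $A\le1$, take $\tilde\ell(z)=\min\{1,(1-z)_+\}$. Then (T3) gives $\mathbb EX_+\le\min\{m,3\sqrt{Bm}\}$, as required. Assume from now on that $A>1$.

*Construction.* For a standard Gaussian $G$ and $0<\varsigma\le1/4$, let
$$\psi(z)=\min\{2,1-z\}\,[\![z\le1/2]\!],\qquad\bar\psi(z)=\mathbb E\psi(z+\varsigma G).$$
Both functions are nonincreasing with values in $[0,2]$. Let the cutoff $\kappa$ equal $0$ on $(-\infty,-\frac12]\cup[\frac14,\frac58]$, equal $1$ on $[-\frac14,0]\cup[\frac34,\infty)$, and be linear in between. Define
$$h=\kappa\cdot(\psi-\bar\psi),\qquad\tilde\ell=\bar\psi+h=\kappa\psi+(1-\kappa)\bar\psi .$$

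For $z$ in the support of $\kappa$, the function $\psi$ agrees on $(z-\frac18,z+\frac18)$ with an affine function $l$, either $x\mapsto1-x$ or $0$. We have
$$(\bar\psi-l)(z)=\mathbb E(\psi-l)(z+\varsigma G),\qquad(\bar\psi-l)'(z)=\varsigma^{-1}\mathbb E\big[G\,(\psi-l)(z+\varsigma G)\big].$$
Also $|(\psi-l)(z+\varsigma G)|\le(2+|G|)\,[\![\,|G|\ge1/(8\varsigma)\,]\!]$. So the supremum norm and the Lipschitz constant of $h$ are at most $Ce^{-c/\varsigma^2}$. Choose $\varsigma^{-2}=C_1\log(eA)$, with a universal $C_1\ge16$ so large that both are at most $1/(4A)$.

*The two pointwise inequalities.* On $[-\frac14,0]$, we have $\tilde\ell=\psi\ge1$. For $z\le-\frac14$, we have $\psi(z)\ge1$ and $\bar\psi(z)\ge\bar\psi(-\frac14)=\frac54-h(-\frac14)\ge1$. This proves the lower bound on $\tilde\ell$.

For $z\ge\frac34$, we have $\tilde\ell(z)=0$. For $z\le\frac34$, let $Z=z+\varsigma G$. The conditional mean $\mathbb E[Z\mid Z>x]$ increases with both $z$ and $x$, so $\mathbb E[Z\mid Z>\frac12]\le\frac34+\varsigma\le1$. Therefore
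$$\bar\psi(z)\le1-z-\mathbb E\big[(1-Z)[\![Z>\tfrac12]\!]\big]\le1-z .$$
Since also $\psi(z)\le1-z$ there, the upper bound follows.

*Complexity.* Project $\mathbf w$ onto the span of the $\mathbf v_i$. Append one coordinate, in which $\mathbf w$ is zero, to make every $\mathbf v_i$ a unit vector. Let
$$U=\mathbb E_{\mathbf u\sim N(0,\varsigma^2\mathrm{Id})}\exp\Big(\theta\sum_{i\in I}(\sigma_i-\theta)\psi(\langle\mathbf u,\mathbf v_i\rangle)\Big).$$
Since $\cosh x\le e^{x^2/2}$ and $\psi^2\le2\psi$, we have $\mathbb E_\sigma U\le1$. The relative entropy of $N(\mathbf w,\varsigma^2\mathrm{Id})$ with respect to $N(0,\varsigma^2\mathrm{Id})$ is at most $B/(2\varsigma^2)$. The Donsker–Varadhan inequality thus gives, for all $\mathbf w$ at once,
$$\theta\sum_{i\in I}(\sigma_i-\theta)\bar\psi(\langle\mathbf w,\mathbf v_i\rangle)\le\frac B{2\varsigma^2}+\log U .$$
Using $\mathbb E(\log U)_+\le1$ and applying (T3) to $h$,
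$$\mathbb EX_+\le\frac1\theta\Big(\frac B{2\varsigma^2}+1\Big)+\frac{3\sqrt{Bm}+\theta m}{4A}\le C\frac B\eta\log(eA)=CmF_\eta(B/m).\qquad∎$$

### B.3 Proof of Theorem 2 and Corollaries 1 and 2

Let $\bar\beta_k$ and $\bar D_k$ be the deterministic values of $\beta_k$ and $D_k$ at $\tau_k=\nu_k/n$. The function $H$ is nonnegative, concave and symmetric about $1/2$. On $(0,1/2]$, it is therefore nondecreasing, and $H(\tau)/\tau$ is nonincreasing. Hence $\bar\beta_k/2\le\beta_k\le2\bar\beta_k$ for regular $k$.

For $k\in\mathcal K$, let $\mathcal G_k$ be the class of Lemma 5 with $m=2\nu_k$ and $B=16\bar D_k$, evaluated at $\mathbf v=(\Phi(\mathbf x^+)-\Phi(\mathbf x^-))/(2r)$. For the other $k$, let $\mathcal G_k=\{0,1\}$. These classes do not depend on the sample. For regular $k$, Lemma 5 and the monotonicity properties of $F_\eta$ give $\widehat{\mathfrak R}_k\le CF_\eta(D_k/m_k)$. For every $k$, we have $\widehat{\mathfrak R}_k\le1$.

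Take $f\in\mathcal F$. For regular $k$, choose $g_k\in\mathcal G_k$ with parameter $\mathbf w=2r\beta_k'\mathbf w_k$, whose squared norm is at most $16\bar D_k$. By Lemmas 1 and 5, the $0/1$ risk of $f_k$ is at most $2R_k(g_k)$, and $2\widehat R_k(g_k)\le\widehat R_k^\phi(f_k)/H_k$. For irregular $k$, choose $g_k=0$ and bound the $0/1$ risk by $1$. Theorem 1, together with $\mathrm{Irr}\le Cb$, proves Theorem 2.

Corollary 1 is the case $\eta=0$. Corollary 2 is the case $\eta=1$: use (2), together with $2/H(\tau_k)\le1/\tau_k$ for $u_1$ and $2/H_k\le1$ for $u_2$. ∎

### B.4 Proof of Theorem 3

**Common construction.** All population label quantities refer to $Q$. Thus $\nu_k=n\pi_k$, and regular labels have $m_k=|S_k^+|$. Take $C_0=6144$. Then $D=(r\Lambda)^2$, and $d=\lfloor D/24\rfloor$ satisfies $d\ge256$ and $1+8s+4d\le D/3$. After rescaling, we may use inputs with $\|\mathbf x\|^2\le3$ and weights with $\|\mathbf w_k\|^2\le1+8s+4d$.

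Give each instance *marks* $\epsilon_k\in\{0,1\}$ and at most one *tag*. With all the basis vectors below orthonormal, set
$$\mathbf x=\mathbf e_0+s^{-1/2}\sum_{k:y_k=1}\mathbf e_{k,\epsilon_k}+\mathbf e'_{\rm tag},$$
omitting the last term if there is no tag. We use the scorers
$$\mathbf w_k^0=-\mathbf e_0+2\sqrt s\,(\mathbf e_{k,0}+\mathbf e_{k,1}),\qquad\mathbf w_k^1=-\mathbf e_0+2\sqrt s\,\mathbf e_{k,0},$$
possibly with added tag weights of squared norm at most $4d$. The first scorer is perfect. The second ties the marked positives ($\epsilon_k=1$) with the negatives.

In every construction, negatives have score $-1$, and a positive has score $1-2z$ for some $z\in[0,1]$. The $0/1$ loss of such a pair is $[\![z=1]\!]$. For regular labels, its normalized surrogate loss is $z$, provided we halve the weights when $\phi=pa$. The *gap* of a label is its $0/1$ risk minus $1+\eta$ times its normalized empirical risk. On inputs of the form above, $\mathbf w_k^0$ has gap zero.

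We need two elementary facts.

(a) By Cauchy–Schwarz, $P^N(E)^2\le e^{N\chi^2(P\|P')}\,P'^N(E)$ for every event $E$, where $\chi^2$ is the chi-square divergence.

(b) Suppose the label law is $Q$ and that, given $\mathbf Y$, each regular label admits a gap of at least $g_k\ge0$ with probability at least $3/4$. Use $\mathbf w_k^0$ wherever this fails and on irregular labels. By Markov's inequality, the average gap is at least $\frac1{2K}\sum_{k\text{ regular}}g_k$ with conditional probability at least $1/2$. A valid $\varepsilon(\mathbf Y)$ is therefore at least this large outside a set of $Q^n$-probability $2\delta$.

Put $\delta'=\delta e^{t/8}$, which tends to zero with $\delta$. We also use the event $\mathrm{Irr}\le C\bar b$ from Lemma 4.

**Step 1: unseen positives.** Start from label law $Q$, with all marks zero and no tags. Mix in the example $(\mathbf e_0,(1,\dots,1))$ with probability $p=t/(t+8n)$. The sample misses this example with probability $(1-p)^n\ge e^{-t/8}$, and conditionally on that, $\mathbf Y\sim Q^n$. The scorer $\mathbf w_k^0$ then has zero empirical loss, while its risk is $t/(t+8\nu_k)$. Hence, outside $Q^n$-probability $\delta'$,
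$$\varepsilon(\mathbf Y)\ge\bar b/8.\tag{10}$$

**Step 2: complexity without the logarithm.** Define
$$F_\eta^0(x)=\min\{1,\sqrt x,x/\eta\},\qquad T_1=\frac1K\sum_{k\in\mathcal K}F_\eta^0(D/\nu_k).$$
Independently of $\mathbf y$, set $\epsilon_k=1$ with probability $p_k=\min\{1,d/(400\eta^2\nu_k)\}$. Use the tag $(\mathbf y,\boldsymbol\epsilon,j)$, with $j$ uniform on $[L]$ for a large integer $L$.

Fix $\mathbf Y$ and a regular $k$. The number $M$ of marked training positives is binomial with mean $\mu=m_kp_k$, and $\eta^2\mu\le d/256$. By Chebyshev's inequality, $M\le\mu+2\sqrt\mu$ with probability at least $3/4$.

Add to $\mathbf w_k^1$ the weight $2\min\{1,\sqrt{d/M}\}$ on each distinct tag of these $M$ instances. The risk is at least $p_k-n/L$, and the normalized empirical risk is $(M-\sqrt{dM})_+/m_k$. On the event above,
$$\mu-(1+\eta)(M-\sqrt{dM})_+\ge\tfrac14\min\{\mu,\sqrt{d\mu}\}.$$
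Indeed, if $M\le\max\{d,\mu/4\}$, the left side is at least $\mu/2$. Otherwise $\mu\ge4$ and $\mu/4<M\le2\mu$, so the left side is at least
$$-2\sqrt\mu-2\eta\mu+\tfrac12\sqrt{d\mu}\ge\tfrac14\sqrt{d\mu}.$$
For large $L$, the gap is thus at least $cF_\eta^0(D/\nu_k)$. By (b), outside probability $2\delta$,
$$\varepsilon(\mathbf Y)\ge c(T_1-\mathrm{Irr}).\tag{11}$$

**Step 3: the logarithm.** This step is needed only for $\eta>0$. Let $A_k=\eta^2\nu_k/(sd)$ and $\mathcal K'=\{k\in\mathcal K:A_k\ge A_0\}$, where $A_0$ is a large universal constant. Define
$$T_2=\frac1K\sum_{k\in\mathcal K'}\frac{d\log A_k}{\eta\nu_k}.$$
Each summand is at most $1$.

Set all marks to zero. Each instance selects at most one of its relevant labels, each with probability $1/s$. If it selects $k\in\mathcal K'$, its tag is $(k,j)$, with $j$ uniform on $[U_k]$ and $U_k=\lceil54dA_k/\log A_k\rceil$.

Fix $\mathbf Y$ and a regular $k\in\mathcal K'$. The count of each tag $(k,j)$ is $\mathrm{Bin}(m_k,q)$ with $q=1/(sU_k)\le1/2$. Its mean $\mu$ satisfies
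$$2\le\frac{\log A_k}{216}\le\eta^2\mu\le\frac{\log A_k}{36}.$$
Call the tag *light* if its count is at most $(1-2\eta)_+\mu$. With success probability $q'=(1-3\eta)_+q$ in place of $q$, this event has probability at least $1/2$. This is immediate if $\eta\ge1/3$ and follows from Chebyshev's inequality otherwise. The chi-square divergence of $\mathrm{Bernoulli}(q')$ from $\mathrm{Bernoulli}(q)$ is at most $18\eta^2q$. By (a), a tag is light with probability at least $1/(4\sqrt{A_k})$.

For large $A_0$, the expected number of light tags is at least $2d$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the variance of this number is at most its mean. There are therefore at least $d$ light tags with probability at least $3/4$.

Add to $\mathbf w_k^0$ the weight $-2$ on $d$ light tags. The risk is $dq$, and the normalized empirical risk is at most $(1-2\eta)_+dq$. The gap is at least $\eta dq\ge d\log A_k/(108\eta\nu_k)$. By (b), outside probability $2\delta$,
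$$\varepsilon(\mathbf Y)\ge c(T_2-\mathrm{Irr}).\tag{12}$$

**Step 4: co-occurrence.** Let
$$\alpha^+(\mathbf y)=\frac1K\sum_{k\in\mathcal K}\frac{[\![y_k=1]\!]}{\nu_k},\qquad J'=\min\{J,n\}.$$
Choose a threshold $\vartheta\ge0$ and a function $h(\mathbf y)\in[0,1]$ such that $h=1$ where $\alpha^+>\vartheta$, $h=0$ where $\alpha^+<\vartheta$, and $n\mathbb Eh=J'$. Put $V=n\mathbb E[h(\alpha^+)^2]$.

Because $h$ selects the largest values of $\alpha^+$, both $J'\vartheta^2$ and $J'(\mathbb E\alpha^+)^2$ are at most $V$. We also have
$$\alpha\le\alpha^++\tfrac32\mathbb E\alpha^+,\qquad\|(\alpha^+(\mathbf y_i))_i\|_{(J)}^2\le J'\vartheta^2+\sum_ih(\mathbf y_i)\alpha^+(\mathbf y_i)^2 .$$
The first inequality uses $\nu_k^-\ge2n/3$ and $\mathbb E\alpha^+=|\mathcal K|/(Kn)$. By Markov's inequality, outside probability $0.01$,
$$\|\boldsymbol\alpha\|_{(J)}\le C\sqrt V.\tag{13}$$

If $\sqrt{tV}<\bar b$, then (10) already gives $\sqrt{tV}\le8\varepsilon(\mathbf Y)$. Assume otherwise. Use no tags and one mark common to all labels. Let $P_0$ and $P_1$ both have label law $Q$, with marking probabilities
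$$p_0=h/1600,\qquad p_1=p_0\big(1+10\sqrt{t/V}\,\alpha^+\big).$$
Since $\alpha^+\le2\bar b/t$, we have $p_0\le p_1\le21p_0\le1/2$. Hence
$$\chi^2(P_0\|P_1)\le200\,\frac tV\,\mathbb E[p_0(\alpha^+)^2]=\frac t{8n}.$$
By validity and (a), inequality (4), *with risks computed under $P_1$*, holds for a sample from $P_0^n$ outside probability $\sqrt{\delta'}$.

Let $q_k^0$ and $q_k^1$ be the risks of $\mathbf w_k^1$ under $P_0$ and $P_1$. Then $\frac1K\sum_{k\in\mathcal K}q_k^j=n\mathbb E[p_j\alpha^+]$. By Cauchy–Schwarz and $\eta^2J'\le2t$,
$$\frac1K\sum_{k\in\mathcal K}\big(q_k^1-q_k^0-3\eta q_k^0\big)\ge\frac{\sqrt{tV}}{160}-\frac{3\eta\sqrt{J'V}}{1600}\ge\frac{\sqrt{tV}}{320}.$$

Use $\mathbf w_k^1$ on regular labels and $\mathbf w_k^0$ on the others. For regular $k$, let $\hat q_k$ be the fraction of training positives that are marked. Since $(1+\eta)^2\le1+3\eta$, the gap is at least
$$q_k^1-q_k^0-3\eta q_k^0-2\big(\hat q_k-(1+\eta)q_k^0\big)_+ .$$
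Under $P_0^n$, given column $k$ alone, $m_k\hat q_k$ is $\mathrm{Bin}(m_k,q_k^0)$. For $z>0$, we have $(x-z)_+\le\min\{|x|,x^2/(4z)\}$. The positive part above therefore has conditional mean at most
$$\min\{m_k^{-1/2},1/(\eta m_k)\}\le CF_\eta^0(D/\nu_k).$$
Average over labels and apply Markov's inequality. Outside probability $\sqrt{\delta'}+0.01$,
$$\varepsilon(\mathbf Y)\ge\sqrt{tV}/320-CT_1-\mathrm{Irr}.\tag{14}$$

**Step 5: combine the bounds.** Each of (10)–(14) is a statement about $\mathbf Y\sim Q^n$. For small $\delta_0$, those that apply hold together with $\mathrm{Irr}\le C\bar b$ with probability at least $0.9$. Using them in order gives
$$\bar b+T_1+T_2+\sqrt t\,\|\boldsymbol\alpha\|_{(J)}\le C\varepsilon(\mathbf Y).$$

An irregular label contributes at most $1/K$ to each of $b$, $\sqrt t\|\mathbf a\|_{(J)}$ and $\mathrm{Cpx}_\eta$. Comparing observed and expected counts on the regular labels gives
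$$\mathrm{Dev}_\eta\le2\sqrt t\,\|\boldsymbol\alpha\|_{(J)}+2\bar b+2\,\mathrm{Irr}\le C\varepsilon(\mathbf Y).$$
For $x\ge\eta^2$, we have $F_\eta(x)=F_\eta^0(x)$. For $x=D/\nu_k<\eta^2$, we have $F_\eta(x)\le F_\eta^0(x)\log(esA_k)$. Therefore
$$\mathrm{Cpx}_\eta\le C\log(es)\,T_1+CT_2+\mathrm{Irr}\le C\log(es)\,\varepsilon(\mathbf Y).$$

If $\eta=0$, then $F_0=F_0^0$, so the logarithm is absent. If $\eta=1$, Step 4 is unnecessary by (2). In that case Steps 1–3 use only predictors with zero empirical loss: in Step 2, $M\le\mu+2\sqrt\mu\le d$, and in Step 3, light tags do not occur in the sample. This proves the last two assertions. ∎
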